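# Rebound and resting correlations separate the two connectivities for inhibitory control in a Control-Target neural mass model

Claude

*Autonomous unpublished manuscript*

## Abstract

Vallet et al. [1] showed that two connectivities let a Control area lower the stationary activity of a Target area: mutual inhibition (I-I), and Control-to-Target inhibition with excitatory feedback (E-I). We ask whether this negative sign survives away from fixed points, when control is released or when the system fluctuates at rest. We keep their parameters and their 3 Hz resting state, and let the total coupling received by an area be as large as 3 (their value is 0.69).

We first show that each area preserves an order, despite its internal negative feedback loop. In two internally excitatory groups of any size that inhibit each other, no excitatory stimulation of the Control group can therefore drive a Target above its resting level. If rest is stable, all Control-Target covariances are nonpositive in the linear noise approximation.

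Both properties fail in E-I connectivity. With two areas and symmetric coupling at most 0.7, the Target rebounds above rest after every step of stimulation, whatever its height and duration. For any symmetric connectome without within-group connections, rest is stable and the connection-weighted Control-Target co-spectrum is *positive* at every frequency, again in the linear noise approximation.

## 1 Introduction

### 1.1 Motivation

The nested sensitivities of Vallet et al. [1] leave two candidate circuits for inhibitory control, I-I and E-I. The Target obeys the same equations in both, so the stationary relation between Control activity and Target activity is the same. What differs at steady state is the dependence upon the external forcing, which imaging does not measure.

An inhibitory influence also suggests two dynamical expectations: the Target should return to rest from below after a stimulation, and it should be anticorrelated with the Control area at rest. We show that, for the two-area system of [1], both are true in I-I and both are false in E-I. The two circuits can thus be separated by signs alone. Three of these four statements extend to networks of arbitrary size, under the assumptions given in Section 2.

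### 1.2 The model

#### 1.2.1 Modeling background

The dynamic mean field model descends from Wong and Wang [2]. Deco et al. [3] gave each area two pools, tuned local inhibition to a 3 Hz resting rate, and computed functional connectivity numerically from the linearized equations. Naskar et al. [4] introduced the kinetics used here. Vallet et al. [1] let each projection choose its receiving pool and derived the stationary sensitivities.

For monotone systems, stationary information is known to constrain dynamics [5–7]. The usual sign test for monotonicity fails here, because every area contains a negative loop. Wang and Sontag [8] recover convergence of almost all trajectories when negative loops are sufficiently fast. Their singular perturbation theorem gives no explicit threshold and no comparison between trajectories. We obtain an exact order at the published time constants.

It is also known that correlations depend on the whole network and need not have the sign of a direct connection [9]. To determine their sign, we adapt the Landauer-type formula for heat currents in harmonic lattices, as derived by Dhar and Roy [10].

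#### 1.2.2 Formal expression of the model

We write $s_i,g_i$ for the gating variables $sn_i,sg_i$ of [1], and $J_i$ for $J_{gaba_i}$. With time in seconds and currents in nA,

$$
\begin{aligned}
\dot s_i&=-\beta_Es_i+\gamma_E(1-s_i)h_E(x_i), & x_i&=ws_i-J_ig_i+X_i,\\
\dot g_i&=-\beta_Ig_i+\gamma_I(1-g_i)h_I(y_i), & y_i&=ms_i-g_i+Y_i .
\end{aligned}\tag{1}
$$

The currents coming from outside area $i$ are

$$
X_i=B_E+U_i(t)+\sum_{j\ne i}k_{ij}\kappa_{ij}s_j,\qquad Y_i=B_I+\sum_{j\ne i}(1-k_{ij})\kappa_{ij}s_j .
$$

Here $U_i\ge0$ is a piecewise continuous stimulus, $k_{ij}\in\{0,1\}$ selects the receiving pool, and $\kappa_{ij}=0.15\,GC_{ij}\ge0$. With $\psi(u)=u/(1-e^{-u})$, the parameters of [1] give

$$
h_E(x)=\frac{\psi(49.6x-20)}{0.16},\qquad h_I(y)=\frac{\psi(53.505y-15.399)}{0.087},
$$

and $\beta_E=6.6$, $\gamma_E=0.576$, $\beta_I=180$, $\gamma_I=1.59$, $w=0.21$, $m=0.15$, $B_E=0.382$, $B_I=0.2674$. States lie in the open unit cube, on whose boundary the vector field points strictly inward.

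Two assumptions hold throughout.

- **Calibration.** As in [1], each $J_i$ is chosen so that the unstimulated system has a fixed point with $h_E(x_i)=3$ Hz in all areas. We call it *rest*. There, $s_i=s^*=1.728/8.328\simeq0.2075$.
- **Coupling.** Every area has $\sum_j\kappa_{ij}\le0.45$, that is, $G\sum_jC_{ij}\le3$. The value in [1] is $\kappa=0.1035$.

#### 1.2.3 Control and Target groups

We split the areas into a Control group $\mathcal C$ and a Target group $\mathcal T$, and set $\varepsilon_i=1$ on $\mathcal C$ and $\varepsilon_i=-1$ on $\mathcal T$. Only Control areas are stimulated.

- In an **I-I network**, projections within a group reach excitatory pools, and projections between groups reach inhibitory pools. No symmetry is required. Taking $\mathcal T=\emptyset$ gives the usual whole-brain model [4].
- In an **E-I network**, Control areas project onto inhibitory pools of Targets, and Targets project onto excitatory pools of Control areas. We require $\kappa_{ij}=\kappa_{ji}$, at least one connection, and no connections within a group.

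### 1.3 Observables away from fixed points

A Target *rebounds* if, in the noiseless system started from rest, its variable $s$ exceeds $s^*$ at some time after the stimulation has ended.

For functional connectivity we use the linear noise approximation, as in [3]. We linearize (1) at rest and add to every equation a white noise of the same intensity, normalized to 1. Noises in different areas are independent. The two noises of an area have correlation $\rho\in[0,1]$, the same in all areas. This covers both independent and shared noise.

## 2 Building an order from pools to networks

We give the argument in full up to the area level. Proofs at the system level are in Appendix 1, and the numerical bounds they use are established in Appendix 2.

### 2.1 At the pool level

Since $1/\psi(u)=\int_0^1e^{-ut}dt$, the function

$$L(u)=\frac{\psi'(u)}{\psi(u)}=\frac1u-\frac1{e^u-1}$$

is the mean of a probability density on $[0,1]$, and $-L'$ is its variance. So $L$ is positive and decreasing, with $L(0)=1/2$. From $\psi(u)-\psi(-u)=u$ and $\psi(0)=1$ we then get

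$$0<\psi'<1,\qquad \psi(u)\le1+\max(u,0).\tag{2}$$

### 2.2 At the area level

We replace $g$ by the current that the inhibitory pool receives from its own area,

$$v=ms-g .$$

For two states $\xi=(s,v)$ and $\tilde\xi=(\tilde s,\tilde v)$, we write $\xi\succeq\tilde\xi$ if $s\ge\tilde s$ and $v\ge\tilde v$. A matrix is *Metzler* if its off-diagonal entries are nonnegative.

**Lemma 1.** *Write the equations of an area with $0<J\le3.6$ as $\dot\xi=F(\xi,X,Y)$.*

1. *$F$ is nondecreasing in $X$ and nonincreasing in $Y$. If $X\le1$, both off-diagonal entries of $\partial F/\partial\xi$ are positive at every state.*
2. *If two solutions have inputs $X(t)\ge\tilde X(t)$ and $Y(t)\le\tilde Y(t)$, with $\tilde X(t)\le1$, then $\xi(0)\succeq\tilde\xi(0)$ implies $\xi(t)\succeq\tilde\xi(t)$ for all $t\ge0$.*

*Proof.* We have $x=(w-mJ)s+Jv+X$ and $y=v+Y$. Put $P=\gamma_E(1-s)h_E'(x)>0$ and $Q=\gamma_I(1-g)h_I'(y)>0$. Then

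$$
\frac{\partial F}{\partial X}=P\binom1m,\qquad \frac{\partial F}{\partial Y}=-Q\binom01,\qquad \frac{\partial \dot s}{\partial v}=PJ,\tag{3}
$$

$$
\frac{\partial\dot v}{\partial s}=m\big[\beta_I-\beta_E+\gamma_Ih_I(y)-\gamma_Eh_E(x)-P(mJ-w)\big].
$$

If $X\le1$, then $x\le1+0.21s$. By (2), $\gamma_Eh_E(x)\le110.2+37.5s$ and $P\le178.56(1-s)$. As $mJ-w\le0.33$, the bracket is at least

$$173.4-110.2-37.5s-59(1-s)>0 .$$

For the second part, the difference $\xi-\tilde\xi$ has derivative

$$A(t)(\xi-\tilde\xi)+\big[F(\xi,X,Y)-F(\xi,\tilde X,\tilde Y)\big],$$

where $A(t)$ is the average of $\partial F/\partial\xi(\cdot,\tilde X,\tilde Y)$ over the segment between the two states. The matrix $A(t)$ is Metzler and the bracket is nonnegative, so the difference stays nonnegative. ∎

Our two standing assumptions imply $0<J_i\le3.6$ (Appendix 2), so the lemma applies to every area.

### 2.3 At the system level: mutual inhibition

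At a fixed point, split the Jacobian as $M=M_0+M_1$, where $M_0$ contains the within-area blocks. The feedback gain matrix of [1] is $\mathbf G=-M_0^{-1}M_1$. As in [1], $\mathcal A_{sn,x_E}$ denotes the stationary sensitivity of $s$ to $X$ in an isolated area. We call a fixed point *stable* if all eigenvalues of $M$ have negative real part.

**Theorem 1.** *Consider any I-I network.*

1. *Starting from rest, for stimuli of any height and time course,*
$$s_j(t)\le s^*\le s_i(t)\qquad\text{for all }i\in\mathcal C,\ j\in\mathcal T,\ t\ge0 .$$
2. *If rest is stable, then in the linear noise approximation*
$$\varepsilon_i\varepsilon_j\operatorname{Cov}\big(s_i(t),s_j(t')\big)\ge0\qquad\text{for all }i,j,t,t'.$$
*The inequality is strict if the connectome is strongly connected.*
3. *Let the stimuli be constant and at most $0.16$ nA. A fixed point is stable if and only if $0<\mathcal A_{sn,x_E}<\infty$ in every area and $\mathbf G$ has spectral radius below 1. If the connectome is strongly connected, almost every trajectory approaches the set of fixed points.*

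### 2.4 At the system level: Control-to-Target inhibition

**Theorem 2.** *Consider two areas in E-I connectivity with coupling $0<\kappa\le0.45$. Starting from rest, apply to the Control area a step of height $U>0$ and any duration $\tau>0$. Assume that $\kappa\le0.105$ or that $U\ge\kappa s^*$. Then $s_T\le s^*$ on $[0,\tau]$, and $s_T(t)>s^*$ for some $t>\tau$.*

This covers every step at the coupling of [1], and the 0.1 nA step of [1] at every admissible coupling.

For fluctuations, let $\Sigma_{ij}(\omega)$ be the cross-spectral density of $s_i$ and $s_j$ in the linear noise approximation.

**Theorem 3.** *In any E-I network (symmetric, without within-group connections), rest is stable and*

$$\Phi(\omega):=\sum_{i\in\mathcal C,\ j\in\mathcal T}\kappa_{ij}\operatorname{Re}\Sigma_{ij}(\omega)>0\qquad\text{for every real }\omega .$$

Integrating over $\omega$ shows that the connection-weighted covariance between the groups is positive. It remains positive after any nonzero stable linear filter applied to all areas alike. This includes band-pass filtering and a linearized haemodynamic model with common parameters.

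### 2.5 Effect of connectivity in the two-area system

**Corollary.** *For two areas with symmetric coupling $0<\kappa\le0.105$, rest is stable in both connectivities, and:*

| | I-I | E-I |
|---|---|---|
| Stationary Target sensitivity [1] | negative | negative |
| Rebound after a step | never | always |
| Resting correlation (linear noise) | negative | positive |

## 3 Interpretation and discussion

### 3.1 When sensitivities describe the dynamics

Theorem 1 justifies the fixed point approach of [1] for I-I networks of any size: the stationary quantities computed there decide stability. It also applies to the usual whole-brain model. Within our coupling range, on any strongly connected connectome, that model has no attracting periodic orbit, although every area contains an excitatory-inhibitory loop.

This loop cannot be neglected. At rest, the excitatory pool alone is unstable ($a<0$ in Appendix 2), and it is the inhibitory pool that stabilizes it.

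### 3.2 Why inhibitory control can appear as a positive correlation

In E-I connectivity, fluctuations that start in a Control area anticorrelate the two groups, while those that start in a Target correlate them. Calibration decides which effect is larger. A Control area receives long-range excitation, so it needs a large $J$ and is strongly damped. A Target receives feedforward inhibition, so it needs a small $J$, which weakens both its damping and its response to the Control area. The Target's fluctuations therefore dominate. In this model, a positive resting correlation is no evidence against inhibitory control.

### 3.3 Limits

The rebound concerns synaptic activity, not the BOLD signal, and it is small at the reference parameters. The difference in correlation is large (Section 7). With more than two areas, Theorem 3 concerns a weighted sum and not each pair. Some restriction on within-group connections is necessary for it, as the example in Section 5.4.4 shows.

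## 4 Conclusion and perspectives

For the calibrated model, within the stated coupling ranges, we have shown that:

- each area preserves an order defined by its excitatory gating variable and the local current into its inhibitory pool;
- under mutual inhibition, the sign of the stationary sensitivity holds at all times and, at a stable rest, in all linear-noise covariances;
- under symmetric E-I connectivity, the weighted covariance has the opposite sign, and in the two-area system steps are followed by a rebound.

We have not settled whether steps with $U<\kappa s^*$ always rebound when $\kappa>0.105$, nor how much within-group coupling Theorem 3 tolerates.

## 5 Appendix 1: Formal developments

### 5.1 Rest and its linearization

Let $S(x)$ and $\Gamma(y)$ be the stationary values of $s$ and $g$ at fixed total currents, and let $x^*=S^{-1}(s^*)$. Put

$$e_i=\sum_jk_{ij}\kappa_{ij},\qquad n_i=\sum_j(1-k_{ij})\kappa_{ij},\qquad c=B_E+ws^*-x^* .$$

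Rest and calibration are determined uniquely by

$$
y_i^*+g_i^*=B_I+(m+n_i)s^*,\qquad g_i^*=\Gamma(y_i^*),\qquad J_ig_i^*=c+e_is^*.\tag{4}
$$

The linearization at rest is

$$
\dot{\delta s_i}=-a\,\delta s_i-b_i\,\delta g_i+p\,\delta X_i,\qquad
\dot{\delta g_i}=mq_i\,\delta s_i-d_i\,\delta g_i+q_i\,\delta Y_i,\tag{5}
$$

where $p,q_i$ are the resting values of $P,Q$, and

$$a=\frac{\beta_E}{1-s^*}-pw,\qquad b_i=pJ_i,\qquad d_i=\frac{\beta_I}{1-g_i^*}+q_i .$$

The block of area $i$ has determinant $D_i=ad_i+mpJ_iq_i$. The subscript 0 denotes the resting values of an area with $e=n=0$. Appendix 2 proves the following bounds.

- **(B1)** $41.2<p<41.3$, $-0.35<a<0$ and $0.0489<c<0.0492$. Also $S'\le6.2$ everywhere, and $S'\le5$ for $x\le x^*$.
- **(B2)** $0.0399<g_0<0.0402$, $q_0<243$, $d_0>427$, $J_0<1.24$ and $J_0q_0<297$. In the range $y+\Gamma(y)\le0.44$, we have $\Gamma'\ge1.25$ where $\Gamma\ge g_0$, and $\Gamma'\ge1$ where $\Gamma\ge0.038$.
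- **(B3)** Every area has $J\le3.6$ and $b<150$. If $n=0$, then $(g^*,q,d)=(g_0,q_0,d_0)$, $J=J_0(1+es^*/c)\ge1.21+5.1e$, and $D\ge D_0$.
- **(B4)** If $e=0$, then $g_0\le g^*\le\min(g_0+ns^*,\,0.115)$, $q\ge q_0$, $d_0\le d<710$, $J\le J_0$, $215<Jq\le J_0q_0$, and $1000<D\le D_0$.

### 5.2 Proof of Theorem 1

Use the coordinates $\varepsilon_i(s_i,v_i)$. By (3), the derivative of the field of area $i$ with respect to $\varepsilon_js_j$ is $\kappa_{ij}P_i(1,m)$ within a group and $\kappa_{ij}Q_i(0,1)$ between groups. If all $U_i\le0.16$, then $X_i\le0.382+0.16+0.45<1$. By Lemma 1, the Jacobian is then Metzler on the whole state space, which is convex. It is irreducible if the connectome is strongly connected.

*Part 1.* By (3), a stimulus of any height adds a nonnegative vector to the unstimulated field. As in Lemma 1, the deviation from rest solves a linear Metzler system with nonnegative forcing and zero initial value. It therefore stays nonnegative.

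*Part 2.* To handle correlated noise, we use $\delta\bar v=\delta s-\delta g$ in place of $\delta v$. From (5),

$$
\begin{aligned}
\dot{\delta s}&=-(a+b)\delta s+b\,\delta\bar v+p\,\delta X,\\
\dot{\delta\bar v}&=(d-mq-a-b)\delta s+(b-d)\delta\bar v+p\,\delta X-q\,\delta Y .
\end{aligned}
$$

Here $d-mq-a-b>180-150>0$, so $M$ is also Metzler in the coordinates $\varepsilon_i(\delta s_i,\delta\bar v_i)$. In these coordinates the noise covariance $W$ is block diagonal, with nonnegative blocks

$$\begin{pmatrix}1&1-\rho\\1-\rho&2-2\rho\end{pmatrix}.$$

The stationary covariance at lag $\ell\ge0$ is $\int_0^\infty e^{M(t+\ell)}We^{M^\top t}dt$. It is entrywise nonnegative, and positive if $M$ is irreducible.

*Part 3.* We use the regular splitting criterion [11]: if $M_0$ is Metzler and $M_1\ge0$, then $M_0+M_1$ is stable if and only if $M_0$ is stable and $-M_0^{-1}M_1$ has spectral radius below 1.

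Each block of $M_0$ has trace at most $Pw-\beta_E-\beta_I<0$, so it is stable exactly when its determinant is positive. The sensitivity $\mathcal A_{sn,x_E}$ equals $P(\beta_I+\gamma_Ih_I+Q)$ divided by that determinant. This proves the criterion.

The last assertion is Hirsch's theorem [5]: for a $C^1$ field with irreducible Metzler Jacobians on a convex open set, almost every point whose forward orbit has compact closure in that set approaches the set of equilibria. All our forward orbits have compact closure, because the field points strictly inward on the boundary. ∎

### 5.3 Proof of Theorem 2

Write $z_C=s_C-s^*$ for the activation of the Control area and $z_T=s^*-s_T$ for the suppression of the Target. Then

$$X_C-X_C^*=U(t)-\kappa z_T,\qquad Y_T-Y_T^*=\kappa z_C,$$

and the other two inputs are constant. Set $c_C=0.05+0.42\kappa$ and $c_T=0.133-0.085\kappa$, both positive.

#### 5.3.1 Open loop bounds

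**Lemma 2.** *Consider each area on its own, with prescribed input. Let $V\ge0$, with $V\le0.1$ for the Control area. Suppose that $X_C-X_C^*\le V$, respectively $Y_T-Y_T^*\le V$. Then*

$$z_C\le V/c_C,\qquad\text{respectively}\qquad z_T\le V/c_T,$$

*at all times if the area starts from rest. From any other initial state, the same bounds hold for the upper limit as $t\to\infty$.*

*Proof.* By Lemma 1, it suffices to treat a constant input deviation $V$. Then $\dot\xi$ solves a planar Metzler system, so it cannot leave the closed first or third quadrant once it is there. Hence $s$ and $v$ are eventually monotone, and the solution converges to a fixed point. If it starts from rest, Lemma 1 applied to time translates shows that it is monotone from the start. It remains to bound the fixed points. Hats denote their deviations from rest.

*Control.* Let $\hat s>0$. Then $\hat y+\hat g=m\hat s$, both terms are positive, and $y+g\le B_I+m<0.44$. By (B2), $\hat g\ge\frac59m\hat s=\hat s/12$. By (B1), $\hat x\ge0.16\hat s$. Using (B3),

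$$V=\hat x-w\hat s+J_C\hat g\ge(J_C/12-0.05)\hat s\ge c_C\hat s .$$

*Target.* Let $\hat s=-z<0$, so that $V=mz+\hat y+\hat g$. If $\hat g\ge0$, then $V\ge mz\ge c_Tz$.

Otherwise, (B1) gives $\hat x\le-0.2z$, so $J_T\hat g=-\hat x-wz\ge-0.01z$. Since $z<s^*$ and $J_T=c/g_T^*$, we have $|\hat g|\le0.043g_T^*$, hence $g\ge0.038$. By (B2), $|\hat y|\le|\hat g|$. Therefore

$$V\ge(m-0.02/J_T)z\ge c_Tz,$$

where we used $1/J_T\le(g_0+\kappa s^*)/c$. ∎

#### 5.3.2 During the step

We claim that $\kappa z_T<U$ on $[0,\tau]$. If $U\ge\kappa s^*$, this follows from $s_T>0$.

Otherwise $U<0.1$ and $\kappa\le0.105$, so $\kappa^2/(c_Cc_T)<0.95$. Suppose that $t_0\le\tau$ is the first time at which $\kappa z_T=U$. On $[0,t_0]$, Lemma 1 gives $z_C\ge0$, and then $z_T\ge0$. So $X_C-X_C^*\le U$ there. Applying Lemma 2 twice gives $\kappa z_T\le\kappa^2U/(c_Cc_T)<U$, a contradiction.

By Lemma 1, $\xi_C\succeq\xi_C^*$ and $\xi_T\preceq\xi_T^*$ on $[0,\tau]$. This proves the first assertion of the theorem.

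Moreover, $z_C>0$ on $(0,\tau]$. At a zero of $z_C$ we would have $x_C-x^*=J_C(v_C-v_C^*)+U-\kappa z_T>0$. The left derivative of $z_C$ would then be positive, contradicting $z_C\ge0$ at earlier times.

#### 5.3.3 After the step

Suppose from now on that there is no rebound, so that $z_T\ge0$ at all times.

*The system returns to rest.* After $\tau$ we have $X_C\le X_C^*$, so $\limsup z_C\le0$ by Lemma 2. The same lemma, with arbitrarily small $V>0$, then gives $z_T\to0$. On the limit set of the trajectory, which is invariant, $s_T$ is identically $s^*$. Equations (1) then force $g_T$, $s_C$ and $g_C$, in this order, to take their resting values. So the trajectory converges to rest. It never reaches rest, since $z_C(\tau)>0$ and the system is autonomous after $\tau$.

*One area $A\in\{C,T\}$ has $\xi_A\preceq\xi_A^*$ for all large times.* If $z_C$ stays positive, Lemma 1 gives this for $A=T$. Otherwise, let $t_1>\tau$ be its first positive zero. As $s_C\ge s^*$ on $[0,t_1]$, scalar comparison in the equation for $g_C$ gives $g_C(t_1)\ge g_C^*$. Hence $\xi_C(t_1)\preceq\xi_C^*$, and this persists because $X_C\le X_C^*$.

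*The resting Jacobian $M$ has a real eigenvalue $\lambda\ge-23$.* Let $\eta(t)\in\mathbb R^4$ be the deviation from rest, so that $\dot\eta=(M+o(1))\eta$. Along some sequence $t_n\to\infty$, the functions $\eta(t_n+\cdot)/|\eta(t_n)|$ converge locally uniformly to a nonzero solution of (5). For all $t\ge0$, this solution satisfies

$$\delta s_T\le0,\qquad\delta s_A\le0,\qquad\delta v_A\le0 .$$

Put $f=-\delta s_A\ge0$. Then

$$\dot f=-(a+mb_A)f-b_A\,\delta v_A-\mathbf 1_{A=C}\;p\kappa\,\delta s_T\ \ge\ -23f.\tag{6}$$

If $f\equiv0$, then $\delta s_T\equiv0$: trivially for $A=T$, and by (6) and the signs for $A=C$. By (5), $\delta g_T$, $\delta s_C$ and $\delta g_C$ would vanish in turn, which is excluded. So $f$ is eventually bounded below by a positive multiple of $e^{-23t}$.

The Laplace transform of $f$ is rational, with poles among the eigenvalues of $M$, and its abscissa of convergence is at least $-23$. By Landau's theorem, the Laplace transform of a nonnegative function is singular at its real abscissa of convergence [12]. This gives the eigenvalue.

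#### 5.3.4 There is no such eigenvalue

Fix a real $\lambda\ge-23$ and put $\varphi_i=J_iq_i/(\lambda+d_i)>0$. By (5),

$$
\begin{aligned}
\frac{\det(\lambda-M)}{(\lambda+d_C)(\lambda+d_T)}&=(\lambda+a+pm\varphi_C)(\lambda+a+pm\varphi_T)+p^2\kappa^2\varphi_T\\
&\ge p^2\Big[\kappa^2\varphi_T-\tfrac14m^2(\varphi_C-\varphi_T)^2\Big].
\end{aligned}\tag{7}
$$

By (B1)–(B4), $\varphi_0\le297/404<0.74$ and $\varphi_T\le\varphi_0\le\varphi_C\le(1+4.25\kappa)\varphi_0$.

For a lower bound on $\varphi_T$, (B4) gives

$$\frac{J_0}{J_T}=\frac{g_T^*}{g_0}\le1+5.21\kappa,\qquad \frac{\beta_I}{1-g_T^*}-\frac{\beta_I}{1-g_0}\le44\kappa .$$

As $q_T\ge q_0$, we have $q_T/(\lambda+d_T)\ge q_0/(\lambda+d_0+44\kappa)$. Hence

$$\frac{\varphi_0}{\varphi_T}\le(1+5.21\kappa)(1+0.11\kappa)\le r:=1+5.6\kappa\le3.52 .$$

It follows that

$$\frac{m(\varphi_C-\varphi_T)}{\kappa\sqrt{\varphi_T}}\le m\sqrt{\varphi_0}\Big(4.25\sqrt r+\frac{5.6}{\sqrt r}\Big)<0.13\,(8+5.6)<2 .$$

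So (7) is positive and $\lambda$ is not an eigenvalue. This contradiction proves that the Target rebounds. ∎

### 5.4 Proof of Theorem 3

#### 5.4.1 Elimination of the inhibitory pools, and stability

We take Fourier transforms in (5) and eliminate $\delta g_i$. Define

$$
\mu_i=\begin{cases}p(\mathrm i\omega+d_0),&i\in\mathcal C,\\ b_iq_i,&i\in\mathcal T,\end{cases}\qquad
Z_i=\frac{D_i-\omega^2+\mathrm i\omega(a+d_i)}{\mu_i},\qquad K_{ij}=-\varepsilon_i\kappa_{ij}.
$$

The system becomes $(Z+K)\,\delta s=\zeta$, where $Z$ is diagonal and $K$ is real antisymmetric. The noises $\zeta_i$ are independent, with spectral densities

$$N_i=\frac{\omega^2+E_i}{|\mu_i|^2},\qquad E_i=d_i^2-2\rho b_id_i+b_i^2>0 .$$

With $R_i=\operatorname{Re}Z_i$ and $\Theta_i=R_i/(pN_i)$, we find

$$
\Theta_i=\frac{d_0D_i+a\omega^2}{\omega^2+E_i}\quad(i\in\mathcal C),\qquad
\Theta_j=\frac{J_jq_j(D_j-\omega^2)}{\omega^2+E_j}\quad(j\in\mathcal T).\tag{8}
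$$

For stability, consider $M_0+\theta M_1$ with $0\le\theta\le1$. It is stable at $\theta=0$, since all $D_i>0$ and $a+d_i>0$. It has the eigenvalue $\mathrm i\omega$ only if $Z+\theta K$ is singular.

If $\omega^2\le1000$, all $R_i$ are positive by (8), so $Z+\theta K$ has positive definite Hermitian part. If $\omega^2>1000$, then for $i\in\mathcal C$ and $j\in\mathcal T$,

$$|\operatorname{Im}Z_i|\ge|\omega|\Big(\frac1p-\frac{mJ_iq_0}{d_0^2}\Big)>0.7,\qquad |\operatorname{Im}Z_j|=|\omega|\frac{a+d_j}{pJ_jq_j}>1,$$

so $Z+\theta K$ is strictly diagonally dominant. No eigenvalue crosses the imaginary axis, and rest is stable.

#### 5.4.2 A heat current formula

Let $H=(Z+K)^{-1}$, so that $\Sigma=HNH^\dagger$. As $K$ is antisymmetric, $H+H^\dagger=2HRH^\dagger$. Therefore

$$\Sigma_{ii}=\sum_l|H_{il}|^2N_l,\qquad\operatorname{Re}H_{ii}=\sum_l|H_{il}|^2R_l .$$

For $i\in\mathcal C$, the real part of the $(i,i)$ entry of $(Z+K)\Sigma=NH^\dagger$ reads

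$$\sum_j\kappa_{ij}\operatorname{Re}\Sigma_{ij}=R_i\Sigma_{ii}-N_i\operatorname{Re}H_{ii}=\sum_l|H_{il}|^2(R_iN_l-N_iR_l).$$

With $\mathcal E=\operatorname{diag}(\varepsilon_i)$, we have $(Z+K)^\top=\mathcal E(Z+K)\mathcal E$, so $|H_{il}|=|H_{li}|$. When we sum over $i\in\mathcal C$, the terms with $l\in\mathcal C$ cancel, leaving

$$\Phi(\omega)=p\sum_{i\in\mathcal C,\ j\in\mathcal T}|H_{ij}|^2N_iN_j\,(\Theta_i-\Theta_j).\tag{9}$$

This is the analogue of the heat current in [10], with $\Theta$ as inverse temperature. Some $H_{ij}$ in (9) is nonzero, for otherwise $H$, and hence $Z+K$, would be block diagonal.

#### 5.4.3 Sign of the current

It remains to show that $\Theta_i>\Theta_j$ for all $i\in\mathcal C$ and $j\in\mathcal T$.

We have $b_j\le b_0\le b_i<150$, $b_0<52$ and $d_j\ge d_0$. Put $E_*=d_0^2-2\rho b_0d_0\ge427\cdot323$. Then $E_i\le E_*+150^2$ and $E_j\ge E_*$. Also $E_i\ge277^2$ and $E_j\le710^2+52^2$. Hence

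$$\frac17<\frac{\omega^2+E_i}{\omega^2+E_j}<1.2 .$$

Recall that $D_i\ge D_j>0$. If $\omega^2\le D_j$, then (8) gives

$$\Theta_i\ge\frac{(d_0+a)D_j}{1.2(\omega^2+E_j)}>\frac{297D_j}{\omega^2+E_j}\ge\Theta_j .$$

If $\omega^2>D_j$, then $d_0D_i+a\omega^2>a(\omega^2-D_j)$, so

$$\Theta_i>-7\cdot0.35\,\frac{\omega^2-D_j}{\omega^2+E_j}>-215\,\frac{\omega^2-D_j}{\omega^2+E_j}\ge\Theta_j .$$

By (9), $\Phi(\omega)>0$. ∎

#### 5.4.4 Within-group connections can reverse the sign

Take two identical E-I pairs with coupling $\kappa$, and join their Control areas by mutual excitation of strength $\kappa'$. The symmetric and antisymmetric modes are two-area systems with $Z_C$ replaced by $Z_C\mp\kappa'$. At $\omega=0$,

$$\Phi(0)=\kappa^2\sum_\pm\frac{(Z_C\mp\kappa')N_T-Z_TN_C}{\big((Z_C\mp\kappa')Z_T+\kappa^2\big)^2}.$$

At $\kappa=0$, $Z_C$ is affine in $\kappa'$, with intercept in $(0,0.11)$ and slope below $0.45$. So $Z_C-\kappa'$ vanishes at some $\kappa'<0.2$. Choose $\kappa'$ just below this value, and then $\kappa>0$ small. Rest is stable by Theorem 1(3) and continuity, and $\Phi(0)<0$.

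### 5.5 Proof of the Corollary

Only the stability of rest in I-I connectivity remains to be checked. Both blocks have $D>0$, and the spectral radius of $\mathbf G$ is $\kappa bq/D$. By (B1) and (B4),

$$\frac{D}{bq}=m+\frac{ad}{pJq}>0.15-\frac{0.35\cdot710}{41.2\cdot215}>0.12>\kappa,$$

so Theorem 1(3) applies. ∎

## 6 Appendix 2: Bounds at the parameter values of reference

In terms of the argument $u$ of $\psi$ in each pool,

$$S=\frac{\psi}{\psi+11/6},\qquad\Gamma=\frac{\psi}{\psi+15.66/1.59},$$

$$S'(x)=49.6\,S(1-S)L,\qquad\Gamma'(y)=53.505\,\Gamma(1-\Gamma)L .$$

At rest, $p=49.6\,\beta_Es^*L$ and $q=53.505\,\beta_Ig^*L=\beta_I\Gamma'/(1-g^*)$. We need only the following evaluations, rounded to the last digit shown.

| $u$ | $\psi$ | $L$ | $\Gamma$ | $y+\Gamma$ |
|---|---|---|---|---|
| −1.58 | 0.40986 | 0.6265 | 0.03995 | 0.2982 |
| −1.57 | 0.41244 | 0.6258 | 0.04019 | 0.2987 |
| −1.33 | 0.47824 | 0.6077 | | |
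| −1.32 | 0.48115 | 0.6069 | | |
| −0.5 | 0.77075 | 0.5415 | | |
| 0.5 | 1.27075 | 0.4585 | 0.11428 | 0.4114 |
| 1 | 1.58198 | 0.4180 | 0.13839 | 0.4449 |

**Monotonicity of the slopes.** We have

$$-L'=\frac1{u^2}-\frac1{4\sinh^2(u/2)}\le\frac1{12}.$$

This is immediate for $u^2\ge12$. Otherwise it follows from $(\sinh t/t)^2\le e^{t^2/3}\le(1-t^2/3)^{-1}$ with $t=u/2$.

The derivative of $\log S'$ with respect to $u$ is $(1-2S)L+L'/L$, which is therefore positive when $(1-2S)L^2>1/12$. The same holds for $\Gamma$. By the table, $S'$ increases for $u\le-1/2$, and $\Gamma'$ increases for $u\le1$.

**(B1).** The 3 Hz condition is $\psi(u)=0.48$, so $-1.33<u<-1.32$ and $0.37641<x^*<0.37662$. This gives the bounds on $p$, $a$ and $c$. For $x\le x^*$, we have $S'(x)\le S'(x^*)=p/8.328<5$.

For $u\ge0$, $S(1-S)L\le1/8$. For $-1/2\le u\le0$, we have $S\le6/17$ and $L\le0.542$, which gives the same bound. Monotonicity extends it to $u\le-1/2$. Hence $S'\le6.2$.

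**(B2).** Since $B_I+ms^*=0.29852\ldots$, (4) places the inhibitory pool of an isolated area at $-1.58<u<-1.57$. This gives the numerical bounds, using $J_0q_0=53.505\,\beta_IcL$, and also $\Gamma'(y_0)>1.25$. The range $y+\Gamma\le0.44$ lies in $u<1$, where $\Gamma'$ increases. For $0.038\le\Gamma\le g_0$, we have $\Gamma'\ge53.505\cdot0.038\cdot0.959\cdot0.625>1$.

**(B3).** By (4), $g^*\ge g_0$, with equality if $n=0$. So $J\le(c+0.45s^*)/g_0<3.6$. The other statements follow directly from (4), (B1) and (B2).

**(B4).** By (4), $y^*$ and $g^*$ increase with $n$, and their increments sum to $ns^*$. As $y^*+g^*<0.392$, we have $u<1/2$. On this range $q$ and $d$ increase with $u$, while $J=c/g^*$ and $Jq=53.505\,\beta_IcL$ decrease. Evaluating at $u=1/2$ gives $g^*<0.115$, $d<710$ and $Jq>215$. Since $a<0$,

$$D_0\ge D>-0.35\cdot710+0.15\cdot41.2\cdot215>1000 .$$

## 7 Numerical illustrations

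The rounded values below come from the formulas above with two areas, $\kappa=0.1035$ and $\rho=0$. They play no part in the proofs. The values of $J$ agree with those reported in [1].

| | I-I | E-I |
|---|---|---|
| $(J_C,J_T)$ | (0.929, 0.929) | (1.758, 0.929) |
| Stationary ratio $\delta s_T/\delta s_C$ | −0.76 | −0.76 |
| Feedback gain | +0.58 | −0.56 |
| Low-frequency correlation $\Sigma_{CT}/\sqrt{\Sigma_{CC}\Sigma_{TT}}$ at $\omega=0$ | −0.96 | +0.50 |

In E-I connectivity, the slow eigenvalues at rest are about $-4.5\pm3.0\,\mathrm i$ s⁻¹. In the linear regime, the rebound is therefore of the order of 1% of the suppression.

## References

1. Vallet A, Blanco S, Chevallier C, Eustache F, Gautrais J, Grandpeix JY, et al. Sensitivity analysis enlightens effects of connectivity in a Neural Mass Model under Control-Target mode. arXiv:2504.13728; 2025.
2. Wong KF, Wang XJ. A recurrent network mechanism of time integration in perceptual decisions. J Neurosci. 2006;26:1314–1328.
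3. Deco G, Ponce-Alvarez A, Hagmann P, Romani GL, Mantini D, Corbetta M. How local excitation-inhibition ratio impacts the whole brain dynamics. J Neurosci. 2014;34:7886–7898.
4. Naskar A, Vattikonda A, Deco G, Roy D, Banerjee A. Multiscale dynamic mean field (MDMF) model relates resting-state brain dynamics with local cortical excitatory–inhibitory neurotransmitter homeostasis. Netw Neurosci. 2021;5:757–782.
5. Hirsch MW. Systems of differential equations that are competitive or cooperative II: convergence almost everywhere. SIAM J Math Anal. 1985;16:423–439.
6. Angeli D, Sontag ED. Monotone control systems. IEEE Trans Automat Control. 2003;48:1684–1698.
7. Angeli D, Sontag ED. Multi-stability in monotone input/output systems. Systems Control Lett. 2004;51:185–202.
8. Wang L, Sontag ED. Singularly perturbed monotone systems and an application to double phosphorylation cycles. J Nonlinear Sci. 2008;18:527–550.
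9. Pernice V, Staude B, Cardanobile S, Rotter S. How structure determines correlations in neuronal networks. PLoS Comput Biol. 2011;7:e1002059.
10. Dhar A, Roy D. Heat transport in harmonic lattices. J Stat Phys. 2006;125. arXiv:cond-mat/0606465.
11. Berman A, Plemmons RJ. Nonnegative Matrices in the Mathematical Sciences. SIAM; 1994. Chapter 6.
12. Widder DV. The Laplace Transform. Princeton University Press; 1941. Chapter II, §5.
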